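# POLYNOMIAL QUERY COMPLEXITY FOR MONOTONE VARIATIONAL INEQUALITIES REQUIRES QUADRATIC MEMORY IN FINITE PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinking projection algorithms retain all the half-spaces they generate, whereas extragradient and hybrid methods store a few vectors. We determine how much memory is needed to solve a monotone variational inequality in $\mathbb R^d$ to accuracy $2^{-\ell}$ with a number of operator evaluations polynomial in $d$ and $\ell$. Fix $\delta\in(0,1)$, let $d$ be large and let $d^\delta\le\ell\le d$. We prove that every randomized algorithm with at most $d^2\ell^{1-\delta}$ bits of memory needs $d^{\Omega_\delta(\log d)}$ evaluations on some $1$-Lipschitz, $2^{-\ell}$-strongly monotone operator. Answers are exact and computation between evaluations is unrestricted, but query coordinates must be fixed-point numbers with at most $2^{\sqrt\ell}$ binary digits on either side of the point. A classical cutting-plane scheme needs only $O(d\ell)$ evaluations and $O(d^2\ell\log d)$ bits, so the memory threshold in this range is $d^2\ell^{1+o(1)}$. The result does not cover the subclass of gradient operators.

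*2020 Mathematics Subject Classification.* 47H05, 47J20, 65K15, 68Q17, 90C60.

*Key words and phrases.* Variational inequality, monotone mapping, shrinking projection method, cutting-plane method, memory–query trade-off.

## 1. Introduction

Let $C\subset\mathbb R^d$ be nonempty, closed and convex, and let $A:\mathbb R^d\to\mathbb R^d$. We consider the variational inequality problem

$$
\text{(VIP)}\qquad \text{find } x^*\in C \text{ with } \langle Ax^*,z-x^*\rangle\ge0\quad\text{for all } z\in C.
$$

The extragradient method [12], Tseng's method [21] and the subgradient extragradient method [6] solve monotone Lipschitz instances while storing a bounded number of vectors. Their standard complexity bounds are polynomial in the inverse accuracy, or in the condition number.

Each step of these methods also produces a half-space $H_n$ containing the solutions. The hybrid projection methods of [13, 20] keep the newest half-space and one aggregate of the older ones. The shrinking projection method of Takahashi, Takeuchi and Kubota [18] keeps them all:

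$$
C_{n+1}=C_n\cap H_n,\qquad x_{n+1}=P_{C_{n+1}}x_0. \tag{1.1}
$$

Tan and Cho [19] combined (1.1) with bounded inertial parameters and self-adaptive step sizes. They proved strong convergence for pseudomonotone problems, and their algorithms outperformed the two hybrid methods numerically.

Accumulated half-spaces can be very valuable. If one evaluates near a suitable center of $C_n$, one obtains a cutting-plane method, whose number of evaluations is polynomial in $d$ and $\log(1/\varepsilon)$; see [1, 14]. The cost is a memory at least quadratic in $d$. This leads to the following question.

> Can most of the half-spaces be discarded, or recomputed when needed, without losing polynomial dependence on $d$ and $\log(1/\varepsilon)$?

Woodworth and Srebro [22] raised the question of memory–query trade-offs for convex minimization. Marsden, Sharan, Sidford and Valiant [15] proved the first such trade-off, and it was strengthened in [3, 7]. Recently, Menart, Nikolov and Shamir [16] showed that $M$ bits force $\widetilde\Omega(d^2/\sqrt M)$ queries for randomized methods and $\widetilde\Omega(\min\{d^{1.6},d^{8/3}/M^{2/3}\})$ queries for deterministic ones. All these lower bounds are polynomial in $d$.

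Superpolynomial bounds are known for the feasibility problem with a separation oracle, by work of Blanchard [2] and of Yu and Blanchard [23]. However, the answers of a separation oracle need not satisfy any monotonicity relation with one another, so those bounds do not transfer to monotone operators.

In this paper we answer the question negatively for monotone variational inequalities with finite-precision queries. Let $\varepsilon=2^{-\ell}$, where $d^\delta\le\ell\le d$ and $d$ is large. For $1$-Lipschitz, $\varepsilon$-strongly monotone operators we prove the following.

- With $O(d^2\ell\log d)$ bits, $O(d\ell)$ evaluations suffice (Theorem 3.1). This is essentially known.
- With at most $d^2\ell^{1-\delta}$ bits and query precision at most $2^{\sqrt\ell}$, every randomized algorithm needs $d^{\Omega_\delta(\log d)}$ evaluations (Theorem 3.5).

To our knowledge, the second statement is the first superpolynomial memory–query lower bound for monotone operators. It applies a fortiori to the pseudomonotone problems of [19]. The earlier lower bounds cited above allow arbitrary real queries, while ours requires the stated precision limit. That limit exceeds every polynomial in $d$ and $\ell$.

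The hard operator is a linear map with about $\log\ell$ widely separated levels, perturbed by a rough random map that preserves monotonicity. The perturbation hides each level unless two query points differ by a vector that is almost annihilated by all earlier levels. An algorithm with little memory cannot keep many such vectors. It must recompute them, and the costs of the levels multiply. The use of almost orthogonal vectors goes back to [15], and a recursion over levels and time intervals appears in [2]. The new ingredient is the perturbation, which makes such a recursion possible for one fixed monotone operator.

Section 2 contains the computational model and some auxiliary facts. Section 3 proves the two bounds. Section 4 applies the lower bound to familiar methods, and Section 5 discusses its limits.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $P_Y$ for the projection onto $Y$. For a positive definite matrix $Q$, put $\|v\|_Q=\langle Qv,v\rangle^{1/2}$. A mapping $A$ is *$\mu$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. For a positive integer $b$, let

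$$
\mathcal X_b=\{x\in2^{-b}\mathbb Z^d:\|x\|_\infty\le2^b\}.
$$

**Definition 2.1.** An *algorithm with memory $M$, precision $b$ and $T$ evaluations* consists of a random seed $\omega$, independent of $A$, and measurable maps $\xi_t,\sigma_t$. Starting from a fixed state $s_0$, it computes

$$
x_t=\xi_t(s_{t-1},\omega)\in\mathcal X_b,\qquad s_t=\sigma_t(s_{t-1},Ax_t,\omega)\in\{0,1\}^M,\qquad 1\le t\le T.
$$

It *attains accuracy $\varepsilon$* if $\|Ax_t\|\le\varepsilon$ for some $t$.

The seed, the time counter and the workspace used within a step are not charged to the memory. A final output is treated as one more query.

**Lemma 2.2.** *The following facts hold.*

1. ([11]) *A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.*
2. ([8]) *If $G$ is an $m\times d$ matrix of independent standard Gaussians and $m\le d$, then $\mathbb P(\|G\|>3\sqrt d)\le e^{-d/2}$.*
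3. ([9]) *A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*
4. ([10]) *A convex body in $\mathbb R^d$ contains an ellipsoid whose concentric $d$-fold dilate contains the body. Hence the body lies in a parallelepiped of at most $d^{3d/2}$ times its volume.*

The next lemma uses a standard conditioning argument for matrix–vector queries; compare [5].

**Lemma 2.3.** *Let $G$ be an $m\times d$ standard Gaussian matrix, where $16\le m\le d$, and let $n\le m/2$. Let $y_1,\dots,y_n$ be orthonormal. Suppose that each $y_i$ is a measurable function of $(Gy_j,G^{\mathsf T}Gy_j)_{j<i}$ and of a random variable independent of $G$. If $\Delta$ is the product of the singular values of $G$ restricted to $\operatorname{span}\{y_1,\dots,y_n\}$, then*

$$
\mathbb P(\Delta\le t)\le t^{m/4}\qquad(t>0).
$$

*Proof.* Put $Y_i=\operatorname{span}\{y_1,\dots,y_i\}$ and $U_i=GY_i$. After $i$ steps, the revealed information consists of $GP_{Y_i}$ and $P_{U_i}G$. We claim that the remaining block of $G$, from $Y_i^\perp$ to $U_i^\perp$, is conditionally standard Gaussian.

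This holds for $i=0$. If it holds for $i$, the next step reveals the column of that block in the direction $y_{i+1}$, and then the row in the direction of this column. By rotational invariance and independence of the entries, the rest is again standard Gaussian.

Consequently, $\operatorname{dist}(Gy_{i+1},U_i)$ has conditional law $\chi_{m-i}$, and $\Delta$ is the product of these distances. For $s=m/4$ and $\nu\ge m/2$,

$$
\mathbb E\chi_\nu^{-s}=2^{-s/2}\,\Gamma((\nu-s)/2)/\Gamma(\nu/2)\le1,
$$

because $(\nu-s)/2\ge2$. Thus $\mathbb E\Delta^{-m/4}\le1$, and Markov's inequality applies. □

Finally, we recall fractional Brownian fields. For $0<h<1$, splitting the integral at $|u|=1$ gives

$$
\kappa(h):=\int_{\mathbb R}(1-\cos u)|u|^{-1-2h}\,du\le\frac1{2-2h}+\frac2h. \tag{2.1}
$$

If $\sum_t\alpha_t=0$ and $y_t\in\mathbb R$, a change of variables shows that

$$
V(y):=-\frac12\sum_{s,t}\alpha_s\alpha_t|y_s-y_t|^{2h}
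=\frac1{2\kappa(h)}\int_{\mathbb R}\Big|\sum_t\alpha_te^{iuy_t}\Big|^2|u|^{-1-2h}\,du. \tag{2.2}
$$

Now take $y_t=\langle g,Q^{1/2}x_t\rangle$, where $g$ is a standard Gaussian vector. Since $\mathbb E|g_1|^{2h}\le1$,

$$
-\frac12\sum_{s,t}\alpha_s\alpha_t\|x_s-x_t\|_Q^{2h}
=\frac{\mathbb EV(y)}{\mathbb E|g_1|^{2h}}\ge\mathbb EV(y). \tag{2.3}
$$

This is positive when the points are distinct and $\alpha\ne0$. Therefore every finite set containing $0$ carries a centered Gaussian field $\psi_Q$ with

$$
\psi_Q(0)=0,\qquad \mathbb E(\psi_Q(x)-\psi_Q(x'))^2=\|x-x'\|_Q^{2h}.
$$

Its values at distinct nonzero points have a positive joint density. The left side of (2.3) is the variance of $\sum_t\alpha_t\psi_Q(x_t)$.

## 3. Main results

Let $\ell$ be a positive integer and $\varepsilon=2^{-\ell}$. We take $C=\mathbb R^d$ and consider operators satisfying two conditions.

(C1) $A:\mathbb R^d\to\mathbb R^d$ is $1$-Lipschitz and $\varepsilon$-strongly monotone.

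(C2) The unique zero $x^*$ of $A$ satisfies $\|x^*\|\le1$.

### 3.1. A shrinking scheme with quadratic memory

We first record the upper bound. It is the center-of-gravity method with periodic compression; see [4, 22] for related memory estimates.

Put $D=[-2,2]^d$ and $\rho=\varepsilon^2/4$. Given a half-space $H=\{y:\langle u,y\rangle\le\beta\}$ with $\|u\|=1$, rounding its coefficients gives a half-space $\widetilde H$ such that

$$
H\cap D\subset\widetilde H\cap D\subset\{y:\langle u,y\rangle\le\beta+\rho\}.
$$

If $\ell\ge\log_2d$, then $\widetilde H$ can be described with $O(d\ell)$ bits.

---

**Algorithm 3.1** The compressed center-of-gravity scheme

**Initialization:** Set $\Omega=D$.

**Step 1.** Let $g$ be the centroid of $\Omega$. Evaluate $A$ at a grid point $x$ with $\|x-g\|\le\rho$. Stop if $\|Ax\|\le\varepsilon$.

**Step 2.** Put $u=Ax/\|Ax\|$ and $H=\{y:\langle u,y-g\rangle\le-\rho\}$. Replace $\Omega$ by $\Omega\cap\widetilde H$.

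**Step 3.** After every $\lceil10d\ln d\rceil$ cuts, choose a parallelepiped $\Pi\supset\Omega$ as in Lemma 2.2(4). Replace $\Omega$ by the intersection of $D$ with the $2d$ rounded half-spaces of $\Pi$.

Return to **Step 1**.

---

**Theorem 3.1.** *Assume (C1), (C2), $d\ge4$ and $\ell\ge\log_2d$. Algorithm 3.1 attains accuracy $\varepsilon$ with $O(d\ell)$ evaluations, memory $O(d^2\ell\log d)$ and precision $O(\ell)$.*

*Proof.* If $\|Ax\|>\varepsilon$, then

$$
\langle Ax,x-x^*\rangle\ge\varepsilon\|x-x^*\|^2\ge\varepsilon\|Ax\|^2>4\rho\|Ax\|.
$$

Hence $\Omega$ always contains the ball of radius $\rho$ about $x^*$, whose volume is at least $(\rho/\sqrt d)^d$.

Each cut multiplies the volume by at most $1-1/e$. The set formed in Step 3 lies in the twofold dilate of $\Pi$ about $x^*$, so compression multiplies the volume by at most $(2d^{3/2})^d\le d^{2d}$. A complete cycle therefore multiplies it by at most $d^{-2d}$. There are $O(\ell/\log d)$ cycles, and $O(d\log d)$ half-spaces are stored at any time. □

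### 3.2. The hard operators

Fix $\delta\in(0,1)$ and let $d^\delta\le\ell\le d$. From now on, $d$ is sufficiently large in terms of $\delta$. Define

$$
J=\lfloor\ell^{1-\delta/4}\rfloor,\qquad K=2^J,\qquad L=\Big\lfloor\frac\delta{20}\log_2\ell\Big\rfloor,\qquad m=\Big\lfloor\frac d{40L}\Big\rfloor,
$$

$$
W=\lfloor\ell^{\delta/8}\rfloor,\qquad F=4W^2,\qquad k=\Big\lfloor\frac m{4F}\Big\rfloor.
$$

Here $L$ is the number of levels, and $W$ will be the factor by which each level multiplies the running time. The sizes of the levels are

$$
\lambda_{L+1}=K^2,\qquad \lambda_p=\lambda_{p+1}^{20}\quad(1\le p\le L).
$$

Put $\Lambda=\lambda_1^2$. Since $20^L\le\ell^{0.22\delta}$, we have

$$
\Lambda\le2^{\ell-4},\qquad K\ge\max\{d,2^{\sqrt\ell}\},\qquad F\log_2d\le J,\qquad kmJ\ge d^2\ell^{1-3\delta/4}. \tag{3.1}
$$

Let $G_1,\dots,G_L$ be independent $m\times d$ standard Gaussian matrices, and set

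$$
Q_p=I+\sum_{q\le p}\lambda_qG_q^{\mathsf T}G_q\quad(0\le p\le L),\qquad Q=Q_L.
$$

Let $\mathcal X=\mathcal X_K$, $\eta=1/(10K)$ and $h=1-\eta$. Conditionally on the matrices, let $\phi_Q:\mathcal X\to\mathbb R^d$ have independent coordinates, each distributed as $K^{-2}\psi_Q$. With $c=(1/2,0,\dots,0)$, define

$$
Bx=Qx+\phi_Q(x)-c,\qquad x\in\mathcal X. \tag{3.2}
$$

Whenever $I\preceq Q\preceq\Lambda I$, every nonzero difference $v$ of points of $\mathcal X$ satisfies

$$
2^{-K}\le\|v\|_Q\le2^{2K},\qquad\text{and hence}\qquad \|v\|_Q^h\le2\|v\|_Q. \tag{3.3}
$$

Let $\mathcal E$ be the event that the following hold.

(E1) $\|G_p\|\le3\sqrt d$ for every $p$.

(E2) $\|\phi_Q(x)-\phi_Q(x')\|\le\frac12\|x-x'\|_Q$ for all $x,x'\in\mathcal X$.

(E3) The projection of $c$ onto $\bigcap_p\ker G_p$ has norm at least $1/4$.

Note that (E1) gives $\|Q\|\le1+9dL\lambda_1\le\Lambda/2$.

**Lemma 3.2.** *We have $\mathbb P(\mathcal E)\ge1/2$. On $\mathcal E$, the map $B/\Lambda$ extends to an operator $A$ satisfying (C1) and (C2). Moreover,*

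$$
\|Ax\|\le2\varepsilon\quad\Longrightarrow\quad x\ne0\ \text{ and }\ \|x\|_Q\le15\|x\|. \tag{3.4}
$$

*Proof.* Condition (E1) fails with probability at most $Le^{-d/2}$. Suppose that it holds. There are at most $2^{6K^2}$ pairs in $\mathcal X$. Except with probability $2d\,2^{6K^2}e^{-8K^2}$, every coordinate increment of $\phi_Q$ is at most $4K$ times its standard deviation in absolute value. By (3.3), the Lipschitz constant is then at most $8\sqrt d/K\le1/2$, which gives (E2).

The joint row space of the $G_p$ has a rotationally invariant law and dimension at most $d/40$. By Markov's inequality, it carries more than three quarters of $\|c\|^2$ with probability at most $1/30$. This proves the probability bound.

On $\mathcal E$, extend $\phi_Q$ by Lemma 2.2(1), using $\|\cdot\|_Q$ in the domain. For $v=x-x'$ we have $\|v\|\le\|v\|_Q$, so

$$
\langle Bx-Bx',v\rangle\ge\|v\|_Q^2-\tfrac12\|v\|_Q\|v\|\ge\tfrac12\|v\|_Q^2. \tag{3.5}
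$$

The Lipschitz constant of $B$ is at most $\|Q\|+\frac12\|Q\|^{1/2}\le\Lambda$. Thus $A=B/\Lambda$ satisfies (C1). Since $B0=-c$, inequality (3.5) gives $\|x^*\|\le2\|c\|=1$.

Suppose that $\|Ax\|\le2\varepsilon$, so that $\|Bx\|\le1/8$. By (E3), there is a unit vector $u$ with $Qu=u$ and $\langle c,u\rangle\ge1/4$. Taking the inner product of (3.2) with $u$ gives $\frac18\le\frac32\|x\|_Q$, that is, $\|x\|_Q\ge1/12$. On the other hand, (3.5) with $x'=0$ gives $\|x\|_Q^2\le\frac54\|x\|$. These two inequalities imply (3.4). □

### 3.3. What the perturbation hides

The next lemma shows that two matrices are almost indistinguishable if they nearly agree on the pairwise differences of the query points. They need not be close on the linear span of those differences. Step 1 of the proof is a dimension-free form of the local nondeterminism of fractional Brownian fields [17].

**Lemma 3.3.** *Let $I\preceq Q,Q'\preceq\Lambda I$. Let $x_0=0,x_1,\dots,x_N$ be distinct points of $\mathcal X$, with $N<K$, such that*

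$$
\|(Q-Q')(x_s-x_t)\|\le K^{-30}\|x_s-x_t\|_Q\qquad\text{for all }s,t. \tag{3.6}
$$

*Let $\pi_Q$ be the density of $(Qx_t+\phi_Q(x_t)-c)_{t=1}^N$, and define $\pi_{Q'}$ likewise. Suppose that $a=(a_1,\dots,a_N)$, with $a_0=-c$, satisfies*

$$
\|a_s-a_t-Q(x_s-x_t)\|\le\tfrac12\|x_s-x_t\|_Q\qquad\text{for all }s,t. \tag{3.7}
$$

*Then $|\ln\pi_Q(a)-\ln\pi_{Q'}(a)|\le K^{-2}$.*

*Proof.* Take a minimum spanning tree of the points for the norm $\|\cdot\|_Q$, with oriented edge vectors $v_1,\dots,v_N$. For a function $f$ on the points, let $\partial_jf$ be its increment along edge $j$ divided by $\|v_j\|_Q$. Let $\Sigma$ and $\Sigma'$ be the covariance matrices of $(\partial_j\psi_Q)_j$ and $(\partial_j\psi_{Q'})_j$. The same normalization is used for both.

**Step 1.** We show that $\Sigma\succeq K^{-10}I$.

Given $\theta\in\mathbb R^N$, define $\alpha$ by $\sum_j\theta_j\partial_jf=\sum_t\alpha_tf(x_t)$ for all $f$. Then $\sum_t\alpha_t=0$.

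Choose $j$ with $\theta_j^2\ge\|\theta\|^2/K$. Removing edge $j$ splits the tree into two parts, and by minimality their distance is at least $\|v_j\|_Q$. Let $f$ equal $\|v_j\|_Q$ on one part and $0$ on the other. Then $f$ is $1$-Lipschitz for $\|\cdot\|_Q$, and $|\sum_t\alpha_tf(x_t)|=|\theta_j|$.

Let $y_t=\langle g,Q^{1/2}x_t\rangle$ as in (2.3). We have $\mathbb P(|g_1|<K^{-2})\le0.8K^{-2}$ and $\mathbb P(|g_1|>2K)\le0.25K^{-2}$, and there are at most $K^2/2$ pairs. Hence, with probability at least $1/3$,

$$
K^{-2}\|x_s-x_t\|_Q\le|y_s-y_t|\le2K\|x_s-x_t\|_Q\qquad\text{for all }s,t.
$$

Fix such a $g$. The piecewise linear function $\tilde f$ with $\tilde f(y_t)=f(x_t)$ has slopes of absolute value at most $K^2$. The function $S(y)=\sum_{t:\,y_t>y}\alpha_t$ has compact support, and

$$
\sum_t\alpha_tf(x_t)=\int\tilde f'S,\qquad |\widehat S(u)|=\frac1{|u|}\Big|\sum_t\alpha_te^{iuy_t}\Big|.
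$$

Let $\mathcal I$ be an interval between consecutive points $y_t$. The Fourier transform of its indicator has squared modulus $2(1-\cos(u|\mathcal I|))/u^2$. Plancherel's theorem, the Cauchy–Schwarz inequality and (2.2) give

$$
\Big|\int_{\mathcal I}S\Big|^2
\le\frac{2\kappa(h)V(y)}{4\pi^2}\int_{\mathbb R}2\big(1-\cos(u|\mathcal I|)\big)|u|^{-1-2\eta}\,du
=\frac{\kappa(h)\kappa(\eta)}{\pi^2}\,|\mathcal I|^{2\eta}\,V(y).
$$

By (2.1), both $\kappa(h)$ and $\kappa(\eta)$ are at most $3/\eta$. By (3.3), $|\mathcal I|^\eta\le2$. Thus $|\int_{\mathcal I}S|\le20K\,V(y)^{1/2}$. Summing over fewer than $K$ intervals yields $|\theta_j|\le20K^4V(y)^{1/2}$. Since $V\ge0$ always, (2.3) gives

$$
\langle\Sigma\theta,\theta\rangle\ge\mathbb EV(y)\ge\frac{\theta_j^2}{1200K^8}\ge K^{-10}\|\theta\|^2.
$$

**Step 2.** We show that $\|\Sigma-\Sigma'\|\le K^{-28}$.

Put $\tau=K^{-30}$, $R=Q'-Q$ and $\Phi(z)=\|z\|_{Q'}^{2h}-\|z\|_Q^{2h}$. In this step, a *difference* means a vector $x_s-x_t$, and all implied constants are absolute. By (3.6) and (3.3), differences $z,v$ satisfy

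$$
|z^{\mathsf T}Rv|\le\tau\|z\|_Q\|v\|_Q,\qquad |\Phi(z)|=O(\tau\|z\|_Q^2). \tag{3.8}
$$

Let $z\ne0$, $v$ and $w$ be differences. Consider $\zeta=z+\beta v+\gamma w$ for complex $\beta,\gamma$ with

$$
|\beta|\|v\|_Q\le\|z\|_Q/10,\qquad |\gamma|\|w\|_Q\le\|z\|_Q/10.
$$

On this polydisc,

$$
\big|\zeta^{\mathsf T}Q\zeta-\|z\|_Q^2\big|\le0.44\|z\|_Q^2,\qquad |\zeta^{\mathsf T}R\zeta|\le1.44\,\tau\|z\|_Q^2.
$$

Hence $(\zeta^{\mathsf T}Q'\zeta)^h-(\zeta^{\mathsf T}Q\zeta)^h$, with principal branches, is holomorphic in $(\beta,\gamma)$ and is $O(\tau\|z\|_Q^2)$. By Cauchy's estimates, on the polydisc of half the radii its $\beta$-derivative is $O(\tau\|z\|_Q\|v\|_Q)$ and its mixed derivative is $O(\tau\|v\|_Q\|w\|_Q)$.

It follows that, whenever $z$, $v$ and $z+v$ are differences,

$$
|\Phi(z+v)-\Phi(z)|=O\big(\tau\|v\|_Q(\|z\|_Q+\|v\|_Q)\big). \tag{3.9}
$$

Indeed, use the first derivative bound if $\|v\|_Q\le\|z\|_Q/20$, and use (3.8) otherwise.

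Next, suppose that $v,w,z,z+v,z+w,z+v+w$ are all differences. We claim that

$$
|\Phi(z+v+w)-\Phi(z+v)-\Phi(z+w)+\Phi(z)|=O(\tau\|v\|_Q\|w\|_Q). \tag{3.10}
$$

By symmetry, assume $\|v\|_Q\le\|w\|_Q$. If $\|w\|_Q\le\|z\|_Q/20$, integrate the mixed derivative over $[0,1]^2$. Otherwise, apply (3.9) at $z$ and at $z+w$.

The covariance of $\psi_Q(x_i)-\psi_Q(x_j)$ and $\psi_Q(x_s)-\psi_Q(x_t)$ equals

$$
\tfrac12\big(\|x_i-x_t\|_Q^{2h}+\|x_j-x_s\|_Q^{2h}-\|x_i-x_s\|_Q^{2h}-\|x_j-x_t\|_Q^{2h}\big).
$$

Apply (3.10) with $z=x_j-x_t$, $v=x_i-x_j$ and $w=x_t-x_s$. It shows that each entry of $\Sigma-\Sigma'$ is $O(\tau)$. Hence $\|\Sigma-\Sigma'\|=O(K\tau)\le K^{-28}$.

**Step 3.** We compare the densities.

Passing from values to normalized edge increments is an affine bijection, so it preserves the ratio of the densities. Let $Z$ and $E$ be the $N\times d$ matrices with rows

$$
\partial_ja-\frac{Qv_j}{\|v_j\|_Q}\qquad\text{and}\qquad\frac{(Q-Q')v_j}{\|v_j\|_Q},
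$$

respectively. By (3.7) and (3.6), their Frobenius norms are at most $\sqrt K$ and $\tau\sqrt K$. The Gaussian density formula gives

$$
\ln\frac{\pi_Q(a)}{\pi_{Q'}(a)}
=\frac d2\ln\frac{\det\Sigma'}{\det\Sigma}
+\frac{K^4}2\operatorname{tr}\Big[(Z+E)^{\mathsf T}(\Sigma')^{-1}(Z+E)-Z^{\mathsf T}\Sigma^{-1}Z\Big].
$$

By Steps 1 and 2,

$$
\|(\Sigma')^{-1}\|\le2K^{10},\qquad \|(\Sigma')^{-1}-\Sigma^{-1}\|\le2K^{-8},\qquad \Big|\ln\frac{\det\Sigma'}{\det\Sigma}\Big|\le2K^{-17}.
$$

The trace therefore has absolute value at most $2K^{-7}+6K^{11}\tau\le3K^{-7}$. The whole expression has absolute value at most $K^{-16}+\frac32K^{-3}\le K^{-2}$. □

### 3.4. The lower bound

For $0\le p\le L$, call a nonzero vector $v$ *$p$-flat* if

$$
\|v\|_{Q_p}\le\lambda_{p+1}^2\|v\|.
$$

Every nonzero vector is $0$-flat, and a $p$-flat vector is $(p-1)$-flat. The property of being $(p-1)$-flat does not involve $G_p$.

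For a finite set $X$, let $\mathcal V_p(X)$ be the set of unit vectors $v/\|v\|$, where $v$ is a $p$-flat difference of points of $X\cup\{0\}$. Define

$$
r_p(X)=\min\big\{\dim Y:\ Y\text{ a subspace},\ \operatorname{dist}(v,Y)\le\lambda_{p+1}^{-5}\text{ for all }v\in\mathcal V_p(X)\big\}.
$$

Thus $r_p(X)=0$ exactly when there is no $p$-flat difference. Each difference involves only two points, so adding subspaces gives

$$
r_p(X_1\cup\dots\cup X_n)\le\sum_{i,j}r_p(X_i\cup X_j). \tag{3.11}
$$

A *procedure* is a deterministic measurable rule, fixed independently of $B$, that adaptively evaluates $B$ at fewer than $K$ points of $\mathcal X$. It has no memory restriction.

**Lemma 3.4.** *Let $X$ be the set of queries of a procedure. For $1\le p\le L$ and every integer $1\le j\le k$,*

$$
\mathbb P\big(\mathcal E,\ r_{p-1}(X)\le Fj,\ r_p(X)\ge j\big)\le2K^{-jm/2}.
$$

*Proof.* Condition on the matrices $G_q$ with $q\ne p$, which we may assume satisfy (E1). Write $G=G_p$, $\mu=\lambda_{p+1}$ and $n=2Fj\le m/2$. We may assume that the procedure never queries $0$ or repeats a point, since it already knows those answers.

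Construct subspaces $Y_t$ as follows, starting from $\{0\}$. When $x_t$ has been chosen, go through the new $(p-1)$-flat unit differences in a fixed order. Whenever one lies farther than $\lambda_p^{-2}$ from the current subspace, adjoin it. Let $Y$ be the final subspace. These subspaces are determined by the queries and the conditioned matrices.

**Step 1.** We show that the event in the lemma implies

$$
\begin{gathered}
\|G\|\le3\sqrt d,\qquad \dim Y\le n,\\
\|Gy\|\le K^{-4}\|y\|\ \text{ on some $j$-dimensional subspace of }Y.
\end{gathered} \tag{3.12}
$$

Let $n'=\dim Y$ and $r=r_{p-1}(X)$. If $n'\ge1$, consider the matrix whose columns are the adjoined unit vectors. By construction, the product of its singular values exceeds $\lambda_p^{-2n'}$. Each singular value is at most $\sqrt{n'}$, and all but at most $r$ of them are at most $\sqrt{n'}\lambda_p^{-5}$. If $n'>2r$, their product would be at most

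$$
(n')^{n'/2}\lambda_p^{-5n'/2}\le\lambda_p^{-2n'},
$$

because $n'\le d\le\lambda_p$. This is a contradiction, so $n'\le2r\le n$.

Let $U$ be the matrix whose columns are the vectors of $\mathcal V_p(X)$. It has at most $K^2$ columns. Its $j$-th singular value exceeds $\mu^{-5}$, since otherwise its first $j-1$ left singular vectors would show that $r_p(X)<j$. Hence $\|Uz\|\ge\mu^{-5}\|z\|$ on a $j$-dimensional subspace $Z$.

Every column $v$ of $U$ is both $p$-flat and $(p-1)$-flat. Since $\lambda_p=\mu^{20}$, this gives

$$
\|Gv\|\le\mu^{-8},\qquad \operatorname{dist}(v,Y)\le\mu^{-40}.
$$

For $z\in Z$ we therefore have

$$
\|P_YUz\|\ge(\mu^{-5}-K\mu^{-40})\|z\|\ge\tfrac12\mu^{-5}\|z\|,
$$

$$
\|GP_YUz\|\le K(\mu^{-8}+3\sqrt d\,\mu^{-40})\|z\|\le2K\mu^{-8}\|z\|.
$$

As $\mu\ge K^2$, we have $4K\mu^{-3}\le K^{-4}$. The subspace $P_YUZ$ proves (3.12).

**Step 2.** We bound the probability of (3.12) in an auxiliary experiment.

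Put $\widehat G_t=P_{GY_t}G$, and let $\widehat Q_t$ be $Q$ with $G$ replaced by $\widehat G_t$. The matrix $\widehat G_t$ is determined by the vectors $Gy$ and $G^{\mathsf T}Gy$, where $y$ runs through an orthonormal basis of $Y_t$.

In the auxiliary experiment, $G$ is again standard Gaussian and the procedure is unchanged. The answer $a_t$, however, is drawn with fresh randomness from the conditional density

$$
\frac{\pi_{\widehat Q_t}(a_1,\dots,a_t)}{\pi_{\widehat Q_t}(a_1,\dots,a_{t-1})},
$$

where the densities refer to the points queried so far.

In this experiment, the orthonormal vectors obtained by applying the Gram–Schmidt process to the adjoined differences satisfy the hypothesis of Lemma 2.3. Keep the first $n$ of them, and complete the list by a fixed rule if there are fewer. Under (3.12), the product of the singular values of $G$ on their span is at most

$$
K^{-4j}(3\sqrt d)^n\le K^{-4j}d^{2Fj}\le K^{-2j},
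$$

where we used (3.1). Hence (3.12) has auxiliary probability at most $K^{-jm/2}$.

**Step 3.** We compare the two experiments.

Fix $G$ with $\|G\|\le3\sqrt d$. Then $I\preceq\widehat Q_t\preceq Q$, and

$$
Q-\widehat Q_t=\lambda_pG^{\mathsf T}(I-P_{GY_t})G
$$

vanishes on $Y_t$ and has norm at most $9d\lambda_p$.

Let $v$ be a nonzero difference of points among $0,x_1,\dots,x_t$. If $v$ is $(p-1)$-flat, then $\operatorname{dist}(v,Y_t)\le\lambda_p^{-2}\|v\|$. If it is not, then $\|v\|<\lambda_p^{-2}\|v\|_Q$. In both cases,

$$
\|(Q-\widehat Q_t)v\|\le9d\lambda_p^{-1}\|v\|_Q\le K^{-30}\|v\|_Q,
$$

since $\lambda_p\ge K^{40}$.

In the real experiment, each query is determined by the earlier answers. The conditional density of $a_t$ is therefore $\pi_Q(a_1,\dots,a_t)/\pi_Q(a_1,\dots,a_{t-1})$. For an answer sequence satisfying (3.7), apply Lemma 3.3 with $Q'=\widehat Q_t$ to the first $t$ queries and to the first $t-1$ queries. The real conditional density is at most $\exp(2K^{-2})$ times the auxiliary one. Multiplying over fewer than $K$ steps, the real density of the whole sequence is at most twice its auxiliary density.

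On $\mathcal E$, the answers satisfy (3.7). The event (3.12) is determined by $G$ and the answers. Integrating over these variables and using Steps 1 and 2 proves the lemma. □

We can now prove the main theorem.

**Theorem 3.5.** *For every $\delta\in(0,1)$ there is $d_0$ with the following property. Let $d\ge d_0$ and $d^\delta\le\ell\le d$. Consider a randomized algorithm as in Definition 2.1 with*

$$
M\le d^2\ell^{1-\delta},\qquad b\le2^{\sqrt\ell},\qquad T\le d^{\,(\delta^4/200)\log_2d}.
$$

*Then there is an operator satisfying (C1) and (C2) on which the algorithm attains accuracy $2^{-\ell}$ with probability at most $2^{-d}$.*

*Proof.* Put $i_0=\lceil4/\delta^2\rceil$ and $L_0=L-i_0$. Since $F\ge\ell^{\delta/4}\ge d^{\delta^2/4}$, we have $F^{i_0}\ge d\ge k$. Also,

$$
\log_2W^{L_0}=(1-o(1))\frac{\delta^2}{160}(\log_2\ell)^2.
$$

Thus $T\le W^{L_0}$ and $2T<K$ for large $d$. By (3.1), all queries lie in $\mathcal X$. Fix the seed $\omega$ and run the algorithm on $B/\Lambda$.

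A *window* is an interval of time steps. Specify two windows and a memory state at the start of each. Running the algorithm through the two windows from these states defines a procedure. There are at most $(K^22^M)^2$ such procedures. The queries in any two windows of the actual run are the queries of one of them. This is the only place where the memory bound is used.

Apply Lemma 3.4 with $j=k$ to all these procedures and all levels. Also apply it to the entire run from $s_0$, which is a single procedure, with

$$
p=L_0+i,\qquad j=k_i:=\lceil k/F^i\rceil\qquad(1\le i\le i_0).
$$

The union of the exceptional events has probability at most

$$
2LK^42^{2M}K^{-km/2}+2i_0K^{-m/2}\le2^{-d-1}. \tag{3.13}
$$

Here we used $kmJ\ge d^2\ell^{1-3\delta/4}$ and $mJ/d\to\infty$. Suppose that $\mathcal E$ holds and none of the exceptional events occurs.

We claim that, for $0\le p\le L_0$, the set $X$ of queries in any two windows of length at most $W^p$ satisfies $r_p(X)\le k$. For $p=0$ there are at most two queries, so $r_0(X)\le2\le k$. For the induction step, divide the two windows into at most $2W$ windows of length at most $W^{p-1}$. By (3.11),

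$$
r_{p-1}(X)\le(2W)^2k=Fk.
$$

Since no exceptional event occurs, $r_p(X)<k$. This proves the claim.

Now let $X$ be the set of all queries. As $T\le W^{L_0}$, the claim gives $r_{L_0}(X)\le k=:k_0$. Because $k_{i-1}\le Fk_i$, the remaining applications of Lemma 3.4 give, successively,

$$
r_{L_0+i}(X)<k_i\qquad(1\le i\le i_0).
$$

Since $k_{i_0}=1$, we conclude that $r_L(X)=0$.

By (3.4), a query $x$ with $\|Ax\|\le2\varepsilon$ would make $x-0$ an $L$-flat difference. Hence there is no such query.

For each seed, the probability that $\mathcal E$ holds and the algorithm succeeds is therefore at most $2^{-d-1}$. Average over the seed and use $\mathbb P(\mathcal E)\ge1/2$. Some realization in $\mathcal E$ has success probability at most $2^{-d}$, and Lemma 3.2 turns it into the required operator. □

**Corollary 3.6.** *Fix $\gamma\in(0,1)$ and $a\ge1$. Consider a family of algorithms that, for all $d$ and $\ell$, attains accuracy $2^{-\ell}$ with probability at least $1/2$ on every operator satisfying (C1) and (C2). If its precision and number of evaluations are polynomial in $d$ and $\ell$, then its memory is neither $O(d^{2-\gamma}\ell^a)$ nor $O(d^2\ell^{1-\gamma})$.*

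*Proof.* Take $\delta=\gamma/(2a)$ and $\ell=\lceil d^\delta\rceil$. For large $d$, either memory bound is below $d^2\ell^{1-\delta}$. The other hypotheses of Theorem 3.5 also hold, which gives a contradiction. □

**Remark 3.7.** We add two comments on Theorem 3.5.

(1) The operator is fixed before the run. The algorithm may return to an earlier point as often as it wishes and always receives the same exact answer. Thus the theorem covers methods that regenerate discarded half-spaces.

(2) The precision limit can be placed on the answers instead. Let $2\ell\le b\le2^{\sqrt\ell}$, allow all real queries in $[-2^b,2^b]^d$, and permit an error of $\sqrt d\,2^{-b}$ in each answer. The oracle may then return the value at a nearest point of $\mathcal X_b$. The conclusion remains true for this oracle, because the proof excludes grid points of residual at most $2\varepsilon$.

## 4. Examples

We give two consequences of Theorem 3.5. No numerical experiments are reported.

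**Example 4.1.** Consider an implementation that stores $\nu\le d$ vectors and $O(\nu^2)$ scalars in fixed-point arithmetic with $O(\ell)$ bits per number. Its memory is $O(\nu d\ell)$. Suppose that $\nu\le d^{1-\gamma}$ for a fixed $\gamma\in(0,1)$, and that $d^{\gamma/2}\le\ell\le d$. Then Theorem 3.5 applies with $\delta=\gamma/2$, and the implementation needs $d^{\Omega_\gamma(\log d)}$ evaluations in the worst case.

This covers such implementations of the extragradient, Tseng, Halpern and hybrid projection methods, with any inertial and step-size rules computed from the stored data. It also covers limited-memory quasi-Newton and Anderson methods. For the shrinking projection algorithms of [19], it covers every rule for deleting or aggregating half-spaces that keeps at most $d^{1-\gamma}$ of them, however the next evaluation point is chosen.

**Example 4.2.** Let $C$ be any closed convex set containing the unit ball. For an operator satisfying (C1) and (C2), the point $x^*$ is the unique solution of (VIP). Projections onto $C$ are free in our model, so the constraint does not help the algorithm.

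The lower bound also holds for other common accuracy criteria. Since $\|Ax\|\le\|x-x^*\|$, it applies to finding a point within distance $\varepsilon$ of the solution. For $x\in C$, the choice $y=(x+x^*)/2$ gives

$$
\sup_{y\in C}\langle Ay,x-y\rangle\ge\frac\varepsilon4\|x-x^*\|^2.
$$

Hence it also applies to finding a point of $C$ whose dual gap is at most $\varepsilon^3/4$.

## 5. Final remarks

For finite-precision queries and $d^\delta\le\ell\le d$, we have located the memory at which Lipschitz, strongly monotone variational inequalities become solvable with polynomially many evaluations. A memory of $O(d^2\ell\log d)$ bits is enough, whereas $d^2\ell^{1-\delta}$ bits force $d^{\Omega_\delta(\log d)}$ evaluations. Thus the storage of nearly $d$ half-spaces cannot be replaced by inertia, adaptive step sizes, randomization or recomputation. We do not claim that the particular choice $x_{n+1}=P_{C_{n+1}}x_0$ in (1.1) achieves the polynomial bound.

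Three questions remain. First, the perturbation $\phi_Q$ is not a gradient, so our argument does not settle the corresponding problem for convex minimization [22]. Second, it does not cover exact evaluations at arbitrary real points. Third, we do not know whether the quasi-polynomial number of evaluations in Theorem 3.5 can be attained with subquadratic memory.
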